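# Truncated Rollout Can Destabilize a Stable Taxi Routing Policy at Every Planning Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many taxis a rollout policy needs to keep the expected number of outstanding ride requests bounded. We use the model of Garces, Bhattacharya, Bertsekas and Gil, with Poisson demand of rate $\lambda$ on a map of diameter $\Delta$. The base policy is instantaneous assignment with reassignment (IA-RA), the planning horizon is fixed, and both the stage and terminal costs count outstanding requests. Their sufficient fleet size concerns the base policy, and we show that it cannot be extended to rollout. For rollout with exact expectations we prove two main results. 1) For every $\Delta\ge60$ there is a map with one-way streets on which IA-RA is stable with $4\lambda$ taxis, while rollout is unstable at every horizon for every fleet of at most $\lambda\Delta/2$ taxis. 2) When $\Delta$ and the ratio of the horizon to $\Delta$ both grow, the worst-case fleet size for rollout is $(2+o(1))\lambda\Delta$. This lower bound holds on two-way trees where their condition is met by $5\lambda$ taxis. For sufficiently long horizons, we also give unstable examples for the two-phase planner with specified sectors and for sampled forecasts. Finally, with a suitable timetable as base policy and a long enough horizon, rollout is stable for every fleet above the Wasserstein lower bound.

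## I. Introduction

An operator of autonomous taxis must choose a routing policy and a fleet large enough for that policy to keep up with demand. Every policy needs enough taxis to cover the passenger trips and an optimal transport from drop-offs to pickups [4], [5]. Garces, Bhattacharya, Bertsekas and Gil [1] route taxis by truncated one-at-a-time rollout [2] with IA-RA as the base policy, and they accelerate it by dividing the map into sectors. They size the fleet by analyzing IA-RA, relying on the principle that rollout inherits stability from its base policy [3]. Later work extends this fleet sizing to adversarial agents [6] and uses the same principle in a finite-horizon model with multi-capacity vehicles [7].

Under regularity conditions, the principle is valid for exact policy improvement [8]. Truncation is more delicate. In the closest earlier work, Chen and Meyn [9] showed that value iteration started from zero can produce unstable policies in queueing networks, whereas starting from a Lyapunov function preserves stability. The insight that a finite horizon can be misleading on an unbounded state space is theirs. For taxi fleets, Zhang, Rossi and Pavone [10] proved that model predictive control clears a backlog if its horizon is at least twice the longest travel time and no new requests arrive. Francos et al. [11] showed that rollout can lose its advantage over IA-RA when adversaries make its model wrong. To our knowledge, none of these works determines the fleet that truncated rollout needs when its model is exact.

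We show that the fleet sizing of [1] cannot be carried over to rollout, even with an arbitrarily large constant safety factor. In the worst case, the mean service distance must be replaced by a round trip across the whole map. Our results assume Poisson demand and the costs of [1]. All but the fourth use exact expectations.

1. Rollout of IA-RA can be unstable with $\lambda\Delta/2$ taxis at every horizon. For large $\Delta$, it can be unstable with $(2-\varepsilon)\lambda\Delta$ taxis at every horizon of at least $6\Delta/\varepsilon$. In both examples IA-RA attains the best possible stability threshold, which is below $4\lambda$ (Theorem 4).
2. The constant 2 is optimal for long horizons (Theorem 1 and Corollary 1).
3. With suitable sectors of equal demand, the two-phase planner can be unstable at all long horizons despite arbitrarily large spare capacity (Theorem 5).
4. For horizons of at least $\Delta\ge60$, the bound $\lambda\Delta/2$ survives Monte Carlo sampling with common samples, certainty equivalence, and perfect forecasts (Theorem 6).
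5. A different base policy makes rollout with a long enough horizon attain the optimal threshold on every map (Theorem 2).

The examples are worst-case constructions, and their instability is triggered by a backlog. Starting from an empty system, that backlog may take a very long time to appear.

## II. Problem formulation

### A. Environment and requests

The map is a finite, strongly connected directed graph whose edges take one time step. It has shortest-path distance $d$ and diameter $\Delta$. The numbers $\eta_t$ of new requests are independent Poisson variables with mean $\lambda>0$. Each request independently draws a *type* $(\rho,\delta)$, consisting of distinct pickup and drop-off nodes, with marginals $p_\rho$ and $p_\delta$. We consider only types of positive probability.

### B. State and control space

There are $m$ taxis. The state $x_t$ records their locations, their current trips, and the number of outstanding requests of each type. We write $q_t(v)$ for the number waiting at node $v$, and $Q_t$ for the total.

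A free taxi may stay, move along an edge, or spend one step picking up a request at its node. If too many taxis try to pick up one type, those with the lowest indices succeed and the others stay. A taxi that picks up at time $t$ is free at $\delta$ at time $t+1+d(\rho,\delta)$. If $P_t$ pickups occur at time $t$, then $Q_{t+1}=Q_t-P_t+\eta_{t+1}$.

### C. Stability of a policy

A policy is *stable* if $\sup_t E[Q_t]<\infty$ from every initial state, and *unstable* otherwise. The analysis in [1] passes from bounded queues to an inequality on total travel distance. We work with the queues directly.

When initial taxi locations have law $p_\delta$, the sufficient condition of [1] reads $m\ge\lambda D_{\max}$, where
$$D_{\max}=E[d(\delta',\rho)]+E[d(\rho,\delta)]$$
and $\delta'\sim p_\delta$ is independent of $\rho$. We also define
$$D^*=1+E[d(\rho,\delta)]+\mathit{WD}(p_\delta,p_\rho),$$
where $\mathit{WD}$ is the optimal transport cost for $d$. This is the quantity $D_{\min}$ of [1], with graph distance and with the pickup step included.

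As in [4], no policy is stable if $m<\lambda D^*$. To see this, take an optimal dual potential $\phi$, so that $\phi(v)-\phi(u)\le d(u,v)$ and $\mathit{WD}=E[\phi(\rho)-\phi(\delta)]$. Give each request the positive weight $1+d(\rho,\delta)+\phi(\rho)-\phi(\delta)$. Weight arrives at rate $\lambda D^*$, while by telescoping each taxi picks up weight at most $T+O(\Delta)$ in $T$ steps.

### D. Base policy and truncated rollout

At every step, IA-RA computes a maximum-cardinality matching of free taxis to outstanding requests with minimum total pickup distance. Ties favor the largest number of immediate pickups and are otherwise broken by any fixed rule. A matched taxi picks up its request if possible and otherwise moves along a shortest path toward it. Unmatched taxis stay.

Fix a planning horizon $t_h\ge1$ and put $H=t_h+1$. Counting time from the current step, the *score* of a joint control $u$ is
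$$E[\,Q_1+\dots+Q_H\mid u\text{ at time }0,\ \text{the base policy afterwards}\,].\tag{1}$$
This is the objective in Eq. (1) of [1], without the constant $Q_0$. In *rollout*, the taxis minimize the score one at a time. Earlier taxis keep their chosen controls, and later taxis use their base controls. Ties are broken arbitrarily. The base policy is IA-RA unless stated otherwise.

In *rollout with lookahead $k$*, each taxi chooses a plan for its first $k$ controls, which may depend on the arrivals seen in the meantime. The base policy is used afterwards. Plans are optimized jointly or one at a time, and only their first controls are executed. Unqualified, "rollout" means $k=1$.

## III. A family of maps

For integers $N,r\ge1$ and $L\ge3$, the map $G(N,r,L)$ has three parts.

- A *hub* $o$ is joined to a node $z$ by a two-way path of $L$ edges.
- There are $N$ *stands* $\{b_i,c_i\}$, each with edges $o\to b_i$ and $b_i\leftrightarrow c_i$.
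- From each $b_i$, a one-way path $b_i\to e_1\to\dots\to e_{r-1}\to o$ of $r$ edges returns to the hub. The nodes $e_j$ are shared. A taxi that takes the first edge *exits* the stand.

For $r=1$ the map is a two-way tree. The diameter is always $\Delta=d(c_i,z)=L+r+1$.

Put $R=2L+1$. With probability $1/R$ a request is *long*, from $o$ to $z$. Otherwise it is *short*, from $b_i$ to $c_i$ for a uniformly random $i$. Each stand therefore receives an independent Poisson stream of rate
$$p=\lambda(1-1/R)/N.$$

Serving a request and returning to its origin takes $3$ steps for a short request and $R$ steps for a long one. The unique nearest pickup node to each drop-off is the origin of that trip, so returning there is an optimal transport. Also, $d(c_i,\rho)\le r+2$ and $d(z,\rho)\le L+1$ for every pickup node $\rho$. Hence
$$D^*=4-\frac3R<4,\qquad D_{\max}\le\Big(1-\frac1R\Big)(r+3)+\frac{2L+1}{R}<r+4.\tag{2}$$

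The idea is as follows. With a large backlog at the hub, a simulated taxi that leaves its stand spends the rest of the horizon on long trips. Waiting one more step forgoes about $1/R$ of a long pickup and gains a short pickup with probability about $p$. When $p>1/R$ and the horizon is long, waiting looks better. The same comparison recurs at the next step, so the taxi never leaves.

## IV. Theoretical results

### A. Sufficient condition for stability of IA-RA

We first show that IA-RA attains the optimal threshold on these maps. The lemma is a multi-taxi analogue of the stability of exhaustive polling [12]. Its proof passes to a limit with an infinite queue and shows that no taxi wastes time there.

**Lemma 1.** *Suppose each pickup node $v$ has a single destination $\delta_v$, and $v$ is the unique nearest pickup node from $\delta_v$. Then IA-RA is stable whenever $m>\lambda D^*$.*

*Proof.* Give a request at $v$ the weight $s_v=1+d(v,\delta_v)+d(\delta_v,v)$, so that $D^*=E[s_\rho]$. Let $Y_t$ be the weight picked up at time $t$, and fix $\beta\in(\lambda D^*,m)$. We claim that for some $T$,
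$$E\Big[\sum_{t<T}Y_t\Big]\ge\beta T\quad\text{whenever }\max_vq_0(v)\ge2mT.\tag{3}$$
Stability then follows from Lemma 5 in the Appendix, applied to $\sum_vs_vq_t(v)$.

Suppose (3) fails for every $T$. Take a violating initial state for each $T$, and view the process from an independent uniform time in $\{0,\dots,T-1\}$. Record states, controls and arrivals, with queue lengths in the compact space $\mathbb N\cup\{\infty\}$. These laws are tight, and any subsequential limit is stationary.

In such a limit, some queue is infinite and $E[Y_0]\le\beta$. Future arrivals keep their law and are independent of the past. The dynamics hold with $\infty\pm n=\infty$. Every control still comes from a minimum-cost matching, since this condition depends on the queues only through $\min\{q(v),m\}$.

Call a taxi *locked* if, for some $v$ with $q(v)=\infty$, it either carries a request from $v$, or is free and has $v$ as its unique nearest pickup node. A free locked taxi must be matched to a request at $v$. Moving toward $v$ keeps $v$ uniquely nearest. Thus a locked taxi remains locked, and after its first pickup it picks up weight $s_v$ every $s_v$ steps. The number of locked taxis is nondecreasing and stationary, so almost surely no unlocked taxi ever becomes locked.

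Suppose that an unlocked taxi exists with positive probability. For some $n$, it then has positive probability that the finite queues also total at most $n$. This remains true if we further require no arrivals during any prescribed number of subsequent steps.

In such a quiet period the unlocked taxis make at most $n$ pickups, because they use only finite queues. A sufficiently long quiet period therefore contains $m\Delta+2$ consecutive steps in which all unlocked taxis are free and none picks up. They are all matched. Their part of the matching is optimal for them alone, since locked taxis use only infinite queues. Its cost is at most $m\Delta$ and falls by at least one at each step, which is impossible.

Hence all taxis are locked, and the time average of $Y_t$ is $m$. Stationarity gives $E[Y_0]=m>\beta$, a contradiction. ∎

In particular, IA-RA is stable on $G(N,r,L)$ for every $m\ge4\lambda$.

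### B. Sufficient conditions for stability of rollout

Truncated rollout does inherit stability from a stronger property: the base policy should reduce the *number* of requests within the horizon. The proof is the usual cost-improvement argument [2].

**Lemma 2.** *Suppose a possibly time-dependent base policy satisfies $E[Q_{t+H}-Q_t\mid x_t]\le-\epsilon$ for all $t$ and all states with $Q_t\ge M_0$, where $\epsilon>0$. Then its rollout is stable.*

*Proof.* Let $J_t(x)=E_{\rm base}[Q_t+\dots+Q_{t+H-1}\mid x_t=x]$. The score of a control is the resulting expectation of $J_{t+1}(x_{t+1})$. Under rollout,
$$E[J_{t+1}(x_{t+1})\mid x_t]\overset{(a)}{\le}E_{\rm base}[J_{t+1}(x_{t+1})\mid x_t]\overset{(b)}{=}J_t(x_t)+E_{\rm base}[Q_{t+H}-Q_t\mid x_t].$$
Here (a) holds because each taxi may keep its base control, and (b) follows from the definition of $J_t$. Since $|J_t(x_t)-HQ_t|\le H^2(m+\lambda)$, Lemma 5 applies to $J_t(x_t)$. ∎

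**Theorem 1.** *On every map of diameter at most $\Delta$, rollout of IA-RA is stable if $H>2\Delta$ and*
$$m>\lambda(2\Delta+1)\frac{H}{H-2\Delta}.$$

*Proof.* Run IA-RA from a state with $Q_0\ge m(H+1)$. At least $m$ requests are outstanding through time $H$. Let $\Psi_s$ be the cost of the matching at time $s$, plus $\tau+\Delta$ for each occupied taxi that is $\tau$ steps from its drop-off. Then $0\le\Psi_s\le2m\Delta$.

To bound $\Psi_{s+1}$, keep the surviving assignments and give each newly freed taxi an unused request. A taxi that picks up raises its contribution by at most $2\Delta$. Every other taxi lowers its contribution by at least one. Therefore
$$\Psi_{s+1}\le\Psi_s-m+(2\Delta+1)P_s.$$
Summing over $s<H$ gives
$$E[Q_H-Q_0]\le\lambda H-\frac{m(H-2\Delta)}{2\Delta+1}<0,$$
and Lemma 2 applies. ∎

A different base policy removes the dependence on the diameter. We build it by splicing cycles into a tour, an idea used in [4].

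**Theorem 2.** *For every map, demand distribution and $m>\lambda D^*$, there is a periodic base policy whose rollout is stable for all sufficiently large $t_h$.*

*Proof.* Let type $j$ have probability $\alpha_j$. The trips, weighted by $\alpha_j$, together with an optimal transport from $p_\delta$ to $p_\rho$, form a circulation. Decompose it into finitely many cycles with weights $w_c$. Their weighted duration, including pickup steps, is $D^*$.

Form a closed route from a fixed depot that traverses each cycle $\lceil nw_c\rceil$ times, joining different cycles by shortest paths. Its duration is $\Pi\le nD^*+O(1)$, and it contains at least $n\alpha_j$ trips of type $j$. Fix $n$ with $mn>\lambda\Pi$, and repeat the route as a timetable of period $\Pi$.

Under the base policy, a free taxi at the scheduled location follows the timetable. At a scheduled trip it picks up a request of that type if one remains. Otherwise it waits one step and drives the trip empty. Every other free taxi goes to the depot and waits. From any state and time, all taxis are on schedule within $2\Delta+\Pi$ steps.

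Consequently, in any $u$ consecutive steps, type $j$ is offered at least $\mu_ju-C_1$ pickups, where $\mu_j=mn\alpha_j/\Pi>\lambda\alpha_j$. The constants $C_i$ do not depend on the state, the starting time or $H$.

Put $\kappa=\frac12\min_j(\mu_j-\lambda\alpha_j)$. Let $Q^j_s$ count the outstanding requests of type $j$, and let $A_j(u)$ count their arrivals in the last $u$ steps of the horizon. Unrolling the queue recursion gives
$$Q^j_H\le(Q^j_0-\kappa H)^++\max_{0\le u\le H}\{A_j(u)-(\mu_j-\kappa)u\}+C_2.$$
The maximum is that of a random walk with negative drift and finite variance, so its mean is bounded uniformly in $H$. Summing over types yields
$$E[Q_H-Q_0]\le C_3-\min\{Q_0,\kappa H\}.$$
Lemma 2 applies once $\kappa H\ge C_3+1$. ∎

### C. Necessary conditions for stability of rollout

We now return to IA-RA on $G(N,r,L)$. We first show that a backlog at the hub splits the simulation into independent parts. We then compare the controls of a single taxi.

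Give a pickup at simulated time $s$ the *credit* $(H-s)^+$. Minimizing (1) is the same as maximizing expected total credit. For integers $h$, define
$$f(h)=\sum_{j\ge0}(h-r-jR)^+,\qquad n_H=\Big\lceil\frac{(H-r)^+}{R}\Big\rceil .$$
Then $0\le f(h)-f(h-1)\le n_H$ for all $h\le H$. Call a state *saturated* if
$$q(o)\ge S:=m(\lceil H/R\rceil+1).$$

**Lemma 3.** *In a simulation from a saturated state, for every arrival sequence, IA-RA behaves as follows before time $H$.*

1. *A free taxi outside the stands drives to the hub and then picks up a long request every $R$ steps.*
2. *A free taxi at $c_i$ moves to $b_i$. Free taxis at $b_i$ pick up as many requests there as possible, and the rest exit.*
3. *A taxi that is free at $b_i$ at time $s$, and is alone in that stand, earns at least $f(H-s)$ from then on.*

*Proof.* Each taxi makes at most $\lceil H/R\rceil$ long pickups within the horizon, so at least $m$ long requests always remain. If a taxi is matched to a short request, some long request is therefore unmatched. By optimality, no taxi is matched to a request farther away than the hub. Every path into a stand passes through the hub, which proves 1.

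A taxi in stand $i$ is thus matched either at $b_i$ or at $o$. Suppose a taxi at $b_i$ exits while a request there is not picked up. If that request is unmatched, the matching is not optimal. If it is matched, its taxi is at $c_i$, and swapping the two assignments adds an immediate pickup at equal cost. This contradicts the tie rule and proves 2.

For 3, the taxi serves short requests at intervals of $3\le R$ steps until it exits, and serves long requests afterwards. Its pickup number $j\ge0$ thus occurs by time $s+r+jR$. ∎

The condition under which waiting beats exiting is
$$t_h>(1/p+4)\,n_H.\tag{4}$$

**Lemma 4.** *Assume (4), and let the current state be saturated.*

*(a) Under rollout, every stand that contains a taxi also contains one at the next step.*

*(b) If all taxis are in distinct stands, then no taxi exits under rollout with lookahead $k\le r$.*

*Proof.* Consider a free taxi at $b_i$. Suppose the other taxis' controls are fixed so that none of them is in stand $i$ at time 1. By Lemma 3, their total credit does not depend on this taxi's control. Exiting earns it exactly $f(H)$.

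If a request waits at $b_i$, picking it up earns at least
$$H+f(H-3)>(H-r)^++f(H-R)=f(H).$$

Otherwise, let the taxi stay. A request appears at $b_i$ at time 1 with probability $a=1-e^{-p}\ge p/(1+p)$. In that case the taxi picks it up and is back at $b_i$ at time 4. Its expected credit $c$ satisfies
$$\begin{aligned}c-f(H)&\overset{(i)}{\ge}(1-a)f(H-1)+a\,[H-1+f(H-4)]-f(H)\\&\overset{(ii)}{\ge}a\,t_h-(1+3a)\,n_H\overset{(iii)}{>}0.\end{aligned}$$
Inequality (i) follows from Lemma 3, (ii) from the bound on the increments of $f$, and (iii) from (4) and $1/a\le1/p+1$. Thus exiting is strictly suboptimal.

For (a), suppose an occupied stand is empty at the next step. Then all its occupants exit and no taxi enters. Consider the occupant that decides last. No earlier taxi has chosen to be in the stand at time 1. All later taxis are outside the stand, and their base controls do not enter it. The comparison above rules out this last exit.

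For (b), no taxi can reach the hub before time $r\ge k$, by which time IA-RA is in control. No taxi can therefore enter another stand or return to its own. Each taxi's credit depends only on its own plan and the arrivals. A plan that starts by exiting earns at most $f(H)$. The plan that picks up or stays as above, and then imitates IA-RA, earns strictly more in expectation. ∎

**Theorem 3.** *On $G(N,r,L)$, assume $m\le N$ and (4).*

*(a) Rollout with any lookahead $k\le r$ is unstable. From a saturated state with all taxis in distinct stands, it never picks up a long request.*

*(b) If $t_h\ge5$, then from every initial state, rollout almost surely picks up only finitely many long requests. Hence $\liminf_tQ_t/t\ge\lambda/R$ almost surely.*

*Proof.* Part (a) follows from Lemma 4(b) by induction. No taxi exits, so $q_t(o)$ never decreases and the state stays saturated.

For (b), call a state *trapped* if it is saturated and every stand without a taxi holds at least $H$ requests. Almost surely, some step brings at least $S$ long requests and at least $H$ requests to every stand. So a trapped state is reached.

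In a trapped state, consider the decision of a free taxi at the hub. Each other taxi *blocks* at most one stand, by being in it or by having a control that enters it. Since $m\le N$, some stand is unblocked, and it holds at least $H$ requests. By Lemma 3, the advantage of entering it over picking up a long request is
$$\sum_{j\ge0}\big[(H-1-3j)^+-(H-jR)^+\big].$$
The term $j=0$ is $-1$. The term $j=1$ is $\min\{H,R\}-4\ge2$. All other terms are nonnegative. Thus no long request is picked up.

By Lemma 4(a), any stand without a taxi at the next step also has none now, so it loses no requests. The next state is therefore trapped, and (b) follows by induction. ∎

Part (a) also gives linear growth of $E[Q_t]$ from an empty system with independent taxi locations drawn from $p_\delta$. With positive probability the taxis start at distinct nodes $c_i$, and $S$ long requests arrive at the first step.

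It remains to choose the parameters.

**Theorem 4.** *Let $\lambda>0$. In each case below there is an instance of diameter $\Delta$ with $D^*<4$ on which IA-RA is stable for every $m>\lambda D^*$.*

*(A) Let $\Delta\ge60$. On one such instance, rollout is unstable for every $m\le\lambda\Delta/2$, every $t_h\ge1$, and every lookahead $k\le\Delta/2$.*

*(B) Fix $k\ge1$ and $\varepsilon\in(0,1)$, and let $\Delta$ be sufficiently large in terms of $k$ and $\varepsilon$. On one such instance with $D_{\max}<k+4$, rollout with lookahead at most $k$ is unstable for every $m\le(2-\varepsilon)\lambda\Delta$ and every $t_h\ge6\Delta/\varepsilon$. For $k=1$ the map is a two-way tree.*

*Proof.* Let $N$ be the integer part of the stated bound on $m$. If this is zero, take $N=1$, and the instability claim is vacuous. By (2), Lemma 1 and Theorem 3, it suffices to choose $r\ge k$ and $L$ so that (4) holds.

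For (A), take $L=\lceil\Delta/3\rceil+2$ and $r=\Delta-L-1$. Then
$$r\ge\Delta/2+6,\qquad R\ge r+8.\tag{5}$$
Moreover, $1/p\le\frac\Delta2(1+\frac1{2L})<\frac\Delta2+1$, so $1/p+4<r$. If $n_H=0$, then (4) is immediate. Otherwise,
$$t_h\ge r+(n_H-1)R\ge rn_H>(1/p+4)n_H.$$

For (B), take $r=k$ and $L=\Delta-k-1$. We have $1/p\le(2-\varepsilon)\Delta R/(R-1)$ and $R/\Delta\to2$. Hence $1/p+4\le(1-\varepsilon/3)R$ for large $\Delta$. Using $n_H<t_h/R+1$ and $R\le2\Delta\le\varepsilon t_h/3$, we obtain
$$(1/p+4)n_H<(1-\varepsilon/3)(t_h+R)\le t_h.\qquad∎$$

In (B), the fleet can exceed $\lambda D_{\max}$ by an arbitrarily large factor. We do not claim this in (A), where $D_{\max}$ may be of order $\Delta$.

The induction in Theorem 3(a) also allows the horizon to change at every step. On the map in (A), no taxi leaves its stand as long as $2\le H\le R(q_t(o)/m-2)$. An adaptive horizon can therefore escape only by becoming about as long as the time needed to clear the entire backlog.

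Let $M(\lambda,\Delta,t_h)$ be the least $m_0$ such that rollout of IA-RA is stable for all $m\ge m_0$ on all instances of rate $\lambda$ and diameter at most $\Delta$.

**Corollary 1.** *For fixed $\lambda$,*
$$M(\lambda,\Delta,t_h)=(2+o(1))\,\lambda\Delta\qquad\text{as }\Delta\to\infty\text{ and }t_h/\Delta\to\infty.$$
*If $1\le t_h\le\Delta-5$, then $M(\lambda,\Delta,t_h)=\infty$.*

*Proof.* The first statement combines Theorems 1 and 4(B). For the second, take any $m$ and use $G(m,\Delta-4,3)$. Here $H\le r$, so $n_H=0$ and Theorem 3 applies. ∎

### D. Sectors and sampled forecasts

The two-phase planner of [1] first computes a minimum-cost matching of free taxis to actual and forecast requests. Taxis matched outside their sector are transferred. The others are controlled by a separate rollout in each sector. We take the sectors as given and do not analyze the heuristic that selects them.

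**Theorem 5.** *Let $\lambda>0$ and $m=Km_{\lim}$, for positive integers $K$ and $m_{\lim}$. There is an instance on a two-way tree with $D_{\max}<7$ on which IA-RA is stable for every fleet of at least $4\lambda$ taxis. It has a partition into $K$ sectors of equal demand for which the two-phase planner with $m$ taxis and exact low-level expectations is unstable for every $t_h>2m/\lambda+4$. The high-level forecast may be arbitrary.*

*Proof.* Put $\theta=2m/\lambda+4$ and choose $R=2L+1\ge2\theta$. Take $K$ copies of $G(m_{\lim},1,L)$, each with demand rate $\lambda/K$, and join their hubs to one new node by two-way edges. The copies are the sectors, and the new node joins any one of them. Lemma 1 applies with $D^*<4$, and the bound on $D_{\max}$ in (2) increases by at most 2.

Here $1/p+4\le\theta$ and $n_H=\lceil t_h/R\rceil$. If $t_h\le R$, then $n_H=1<t_h/\theta$. Otherwise $n_H<2t_h/R\le t_h/\theta$. So (4) holds.

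Start with one taxi in each stand and at least $S$ long requests at each hub. As in Lemma 3, the high-level matching assigns no taxi farther than its own hub, so it makes no transfer. By Lemma 4, no low-level planner lets a taxi exit. By induction, no long request is ever picked up. ∎

Large degrees are not essential either. Take $m_{\lim}=1$ and make the hubs the leaves of a balanced binary tree. The map has maximum degree 3 and $D_{\max}<5+2\lceil\log_2m\rceil$. Every path out of a copy passes through its hub, so Lemmas 3 and 4(b) hold in each copy. Thus rollout over the whole map is unstable for the same horizons.

In practice, the expectation in (1) is approximated. In *sampled rollout*, each taxi replaces it by an average over a finite nonempty list of arrival sequences, using the same list for all its controls. The list may be chosen in any way, and may even consist of the true future. We handle this case with a comparison that holds for every arrival sequence.

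**Theorem 6.** *For $\lambda>0$ and $\Delta\ge60$ there is an instance of diameter $\Delta$ on which IA-RA is stable for every $m\ge4\lambda$, and the following holds. For every $m\le\lambda\Delta/2$, every $t_h\ge\Delta$ and every initial state, sampled rollout has $\liminf_tQ_t/t>0$ almost surely.*

*Proof.* Take $r$ and $L$ as in Theorem 4(A), with $N$ chosen below. Stability of IA-RA follows from Lemma 1.

Suppose the state is saturated and at least $m$ stands hold requests. A free taxi at the hub then has an unblocked stand with a request. For every arrival sequence, entering it earns at least $H-1+f(H-4)$. A long pickup earns
$$H+f(H-R+r)\le H+f(H-6)\le H-2+f(H-4),$$
by (5) and $H\ge r+6$. The other taxis' credit is the same in both cases. So no long request is picked up in such a state.

We next show that enough stands usually hold requests, whatever the taxis do. Put $\bar m=\lambda\Delta/2$ and $\lambda'=\lambda(1-1/R)$. By (5), $\lambda'r>\bar m$. Call a time $t\ge w$ *bad* if the short requests that appeared in the last $w$ steps fall in fewer than $\bar m(2+w/r)$ distinct stands.

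By the law of large numbers, for large $w$ there are at least $\bar m(2+w/r)$ such requests with probability close to one. For fixed $w$ and large $N$, they fall in distinct stands with probability close to one. Choose $w$ and then $N$ so that
$$\Pr(t\text{ is bad})<\frac{\lambda}{2R\bar m}.$$
Each taxi picks up at no more than $1+w/r$ different stands in $w$ steps. At a time that is not bad, at least $m$ stands therefore hold requests.

Let $A_t$ count long arrivals at time $t$, and put $X_t=A_{t+1}-m\mathbf 1\{t\text{ is bad}\}$ for $t\ge w$. Whenever $x_t$ is saturated,
$$q_{t+1}(o)\ge q_t(o)+X_t.\tag{6}$$

The sequence $X_t$ is stationary and ergodic, with mean above $\lambda/(2R)$. Its partial sums tend to infinity and hence attain a minimum. By stationarity, the event
$$F_t=\{X_t+\dots+X_u\ge0\text{ for all }u\ge t\}$$
has positive probability. It is independent of $A_t$, by Poisson splitting. Ergodicity of the arrivals now shows that $F_t\cap\{A_t\ge S\}$ almost surely occurs for some $t$. From then on, (6) keeps the state saturated and gives $\liminf_uq_u(o)/u\ge\lambda/(2R)$. ∎

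## V. Calculated values

The following values come from the theorems, not from simulation. As in the experiments of [1], take $\lambda=1$.

The two-way tree $G(25,1,30)$ has 81 nodes and $D^*=241/61$. IA-RA is stable with 4 taxis, and 5 taxis satisfy the sufficient condition of [1]. Since $1/p+4<29.5$ and $n_H=\lceil t_h/61\rceil$, condition (4) holds for every $t_h\ge30$. At all those horizons, rollout is unstable for every fleet of up to 25 taxis.

For $30\le t_h\le60$, place 25 taxis in distinct stands and 50 passengers at the hub. None of those passengers is ever picked up.

For the horizon $t_h=10$ used in [1], take $G(m,11,3)$ with any $m$. Then $D_{\max}<15$ and IA-RA is stable with 4 taxis, but rollout is unstable with $m$ taxis.

## VI. Conclusion

Stability of IA-RA does not imply stability of its truncated rollout when the terminal cost counts outstanding requests. For large maps and long horizons, the worst-case fleet size is asymptotic to $2\lambda\Delta$, even on instances where IA-RA needs only $4\lambda$ taxis. A sufficient property to check is that the base policy reduces every large backlog within the planning horizon. A timetable has this property for long horizons whenever $m>\lambda D^*$. We leave open the exact worst-case fleet size when $t_h/\Delta$ is a fixed constant above one, and the effect of other terminal costs.

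## VII. Appendix

We use the following special case of Hajek's drift bound [13].

**Lemma 5.** *Let $V_t\ge0$ be adapted to the history $\mathcal F_t$, with $V_0$ deterministic and $|V_{t+1}-V_t|\le C(1+\eta_{t+1})$. Suppose that for some $T$, $M_0$ and $\epsilon>0$, we have $E[V_{t+T}-V_t\mid\mathcal F_t]\le-\epsilon$ whenever $V_t\ge M_0$. Then $\sup_tE[V_t]<\infty$.*

*Proof.* The variable $Z=C\sum_{s=1}^T(1+\eta_{t+s})$ bounds $|V_{t+T}-V_t|$, is independent of $\mathcal F_t$, and has all exponential moments. For small $\gamma\in(0,1)$, Taylor's theorem gives, on $\{V_t\ge M_0\}$,
$$E[e^{\gamma(V_{t+T}-V_t)}\mid\mathcal F_t]\le1-\gamma\epsilon+\gamma^2E[Z^2e^Z]\le1-\gamma\epsilon/2.$$
Hence
$$E[e^{\gamma V_{t+T}}]\le(1-\gamma\epsilon/2)E[e^{\gamma V_t}]+e^{\gamma M_0}E[e^{\gamma Z}].$$
Iterating from each of the first $T$ times bounds $E[e^{\gamma V_t}]$ uniformly in $t$. ∎
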